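# Global convergence of the Gauss-type proximal point method for finite unions of maximal monotone mappings on $\mathbb R^n$ and almost all parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the inclusion $y\in T(x)$, where $T$ is the union of finitely many maximal monotone branches on the Euclidean space $\mathbb R^n$. The Gauss-type proximal point method accepts a proximal step only if it is at most $\eta$ times as long as the shortest one. The branches need not share a solution, and the method can oscillate forever even when $\eta=1$. We prove that this is exceptional. There is a set $E$ of Hausdorff dimension at most $n-1/3$, depending only on $T$, with the following property. If $y\notin E$ lies in the range of every branch and $\lambda>0$, then there is $\eta>1$ for which the method converges to a solution from every starting point, for all proximal parameters in $(0,\lambda]$. If $T$ is also metrically regular at the solutions, the convergence is linear and uniform under small variations of $y$. The exceptional set may have to contain a hyperplane. The proof rests on an extension of the Ewald–Larman–Rogers theorem from convex surfaces to monotone mappings.

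**Keywords:** set-valued mappings; maximal monotone mappings; metrically regular mappings; Gauss-type proximal point algorithm; global convergence

**AMS Mathematics Subject classifications:** 47H04; 47H05; 49J53; 52A20; 65K10

## 1. Introduction

This article concerns the behaviour of the Gauss-type proximal point method far from the solution set. The problem is to

$$\text{find } x\in\mathbb R^n \text{ such that } y\in T(x):=A_1(x)\cup\dots\cup A_m(x), \tag{1.1}$$

where the branches $A_1,\dots,A_m$ are maximal monotone and $y$ is a parameter.

For $m=1$, Rockafellar (1976) proved that the proximal point algorithm converges from any starting point whenever a solution exists. For metrically regular mappings that need not be monotone, Aragón Artacho, Dontchev, and Geoffroy (2007) obtained a convergent proximal sequence near a solution. Aragón Artacho and Geoffroy (2007) made this result uniform in $y$.

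Without monotonicity, a proximal subproblem can have several solutions. Rashid, Wang, and Li (2013) introduced the Gauss-type method, which takes a step whose length is within a factor $\eta$ of the minimum. Rashid (2018) studied its semilocal and local convergence under variations of $y$.

The numerical example in Rashid (2018) is $T(x)=\{5x-2,\,3x-1\}$ with $y=1$. It has the form (1.1), and its two branches have different solutions. The computation there follows each branch separately, although the algorithm compares the branches at every iteration and may switch between them. This suggests a question: *does the Gauss-type rule make the proximal point method globally convergent for a union of monotone mappings?*

The earlier results known to us do not answer it. Tam (2018) and Dao and Tam (2019), whose setting is closest to ours, proved local convergence for unions of paracontracting or averaged maps. Global convergence for an arbitrary order of the branches holds when they have a common solution (Elsner, Koltracht, & Neumann, 1992). The analysis of Brito, Lara, and Yuan (2026) requires the whole mapping to be monotone with respect to one solution. Both requirements fail in the example above.

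We show that the answer depends on the parameter. It can be negative for a whole hyperplane of values of $y$. It is positive for almost every $y$ in the common range of the branches, provided that the proximal parameters are bounded above and $\eta$ is close enough to $1$, depending on $y$ and on that bound (Theorem 3.3). No further assumption is made on the branches. If $T$ is also metrically regular at the solutions, we obtain a global counterpart of the stability theorem of Rashid (2018), with no smallness condition on the proximal parameters (Theorem 3.4).

Our main tool is geometric. The residual can stall only along a segment on which a branch takes a constant value $w$, and this segment must be parallel to $w-y$. We therefore have to control values and directions together. Zajíček (1978) and Alberti and Ambrosio (1999) bounded the set of such values for monotone mappings. Ewald, Larman, and Rogers (1970) bounded the set of directions of segments on a convex surface. Fu, Pokorný, and Rataj (2017) sharpened that bound to pairs consisting of a direction and a normal, which covers subdifferentials.

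Theorem 3.1 gives the joint bound for every monotone mapping on $\mathbb R^n$, and to our knowledge it is new. Its covering scheme is that of Ewald, Larman, and Rogers, based on the regions of Macbeath (1952). What we add is a construction of such regions when no convex function is available.

Section 2 collects notation and standard facts. Section 3 states the algorithm and proves the results. Section 4 gives examples showing why the restrictions are needed, and Section 5 contains concluding remarks.

## 2. Notations and preliminary results

The norm on $\mathbb R^n$ is Euclidean. We write $\mathbb B_r(x)$ for the closed ball with center $x$ and radius $r$, and $\mathbb B_r:=\mathbb B_r(0)$. Lebesgue measure is denoted by $\operatorname{vol}$, and $s$-dimensional Hausdorff measure by $\mathcal H^s$. A set $K$ is symmetric if $K=-K$.

The graph, range and inverse of $A:\mathbb R^n\rightrightarrows\mathbb R^n$ are denoted by $\operatorname{gph}A$, $\operatorname{ran}A$ and $A^{-1}$. The mapping $A$ is *monotone* if
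$$\langle w-w',z-z'\rangle\ge0\quad\text{for all }(z,w),(z',w')\in\operatorname{gph}A.$$
It is *maximal monotone* if, in addition, it has no proper monotone extension.

**Definition 2.1.** The mapping $T$ is *metrically regular* at $(\bar x,\bar y)\in\operatorname{gph}T$ if there are $\kappa,a>0$ such that
$$d(x,T^{-1}(y))\le\kappa\,d(y,T(x))\quad\text{for all }x\in\mathbb B_a(\bar x),\ y\in\mathbb B_a(\bar y).$$

We use the following classical facts; see Rockafellar and Wets (1998, Chapter 12).

**Proposition 2.1.** *Every monotone mapping on $\mathbb R^n$ has a maximal monotone extension. If $A$ is maximal monotone, then the following hold.*

*(a) The graph of $A$ is closed, $A^{-1}$ is maximal monotone, and each set $A^{-1}(w)$ is convex.*

*(b) For $\mu>0$, the resolvent $J=(I+\mu^{-1}A)^{-1}$ is single-valued on all of $\mathbb R^n$ and satisfies $\|Ja-Jb\|^2\le\langle Ja-Jb,a-b\rangle$. The point $Ja$ depends continuously on $(\mu,a)$.*

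*(c) The closure of $\operatorname{ran}A$ is convex and has the same interior as $\operatorname{ran}A$. The mapping $A^{-1}$ is bounded on a neighbourhood of each point of this interior.*

## 3. Stability of global convergence

Throughout this section, $T$ is given by (1.1) and $D:=\bigcap_{i=1}^m\operatorname{ran}A_i$. For a given parameter $y$, put
$$\Lambda(\mu,x):=\{v\in\mathbb R^n: y\in\mu v+T(x+v)\},\qquad \mu>0.$$
By Proposition 2.1(b), branch $i$ contributes exactly one element to this set, namely
$$(I+\mu^{-1}A_i)^{-1}(x+\mu^{-1}y)-x. \tag{3.1}$$
We call it the step of branch $i$. It is continuous in $(\mu,x,y)$.

The following is Algorithm 5.2 of Rashid (2018) with $\Delta=\infty$. We also allow $\eta=1$.

**Algorithm 3.1 (The Gauss-type proximal point method).**

1. Choose $\eta\ge1$, $\lambda>0$, $\{\lambda_k\}\subseteq(0,\lambda]$ and $x_0\in\mathbb R^n$. Put $k:=0$.
2. Choose $v_k\in\Lambda(\lambda_k,x_k)$ with $\|v_k\|\le\eta\,d(0,\Lambda(\lambda_k,x_k))$.
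3. Put $x_{k+1}:=x_k+v_k$, increase $k$ by one and return to Step 2.

If some $x_k$ solves (1.1), the sequence is constant from then on. Decreasing $\eta$ only removes sequences, and every tail of a generated sequence is again a generated sequence.

Let $i_k$ be a branch whose step is $v_k$. Define the value $w_k$ and the residual $r_k$ by
$$w_k:=y-\lambda_kv_k\in A_{i_k}(x_{k+1}),\qquad r_k:=\|w_k-y\|.$$
Let $v_k^+\in\Lambda(\lambda_{k+1},x_{k+1})$ be the step that the same branch offers at the next iteration, and put
$$w_k^+:=y-\lambda_{k+1}v_k^+\in A_{i_k}(x_{k+1}+v_k^+),\qquad r_k^+:=\|w_k^+-y\|.$$

**Lemma 3.1.** *Every sequence generated by Algorithm 3.1 satisfies*
$$\|v_{k+1}\|\le\eta\|v_k^+\|,\qquad r_{k+1}\le\eta r_k^+,\qquad (r_k^+)^2+\|w_k-w_k^+\|^2\le r_k^2. \tag{3.2}$$

*Proof.* The first two inequalities follow from Step 2. Monotonicity of $A_{i_k}$ gives $\langle w_k^+-w_k,v_k^+\rangle\ge0$, that is, $\langle w_k-w_k^+,w_k^+-y\rangle\ge0$. Expanding $\|w_k-y\|^2$ gives the third. ∎

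Thus the residual does not increase when $\eta=1$. The next definition describes how it can fail to decrease.

**Definition 3.1.** For a monotone mapping $A$, let $N(A)$ be the set of pairs $(w,u)$ with $\|u\|=1$ such that $A^{-1}(w)$ contains a nondegenerate segment parallel to $u$. A point $w\ne y$ is a *flat value for $y$* if
$$\Big(w,\frac{w-y}{\|w-y\|}\Big)\in\bigcup_{i=1}^mN(A_i).$$
Let $E_0$ be the set of all $y$ that have two distinct flat values at the same distance from $y$. The *exceptional set* is
$$E:=E_0\cup\bigcup_{i=1}^m\operatorname{bd}\big(\overline{\operatorname{ran}A_i}\big).$$

The set $E$ depends only on the branches. We first prove that it is small.

Fix a maximal monotone mapping $A$ and put $G:=(I+A^{-1})^{-1}$. Since $G^{-1}(w)=w+A^{-1}(w)$, the segments in $A^{-1}(w)$ are translates of the segments on which $G=w$. Define
$$\rho(a,b):=\langle Ga-Gb,a-b\rangle,\qquad \omega(S):=\sup_{a,b\in S}\rho(a,b).$$
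By Proposition 2.1(b),
$$\|Ga-Gb\|^2\le\rho(a,b)\le\|a-b\|^2. \tag{3.3}$$
For $0<\delta\le1$ and $x\in\mathbb R^n$, set
$$S(x):=\{v\in\mathbb B_1:\rho(x+v,x-v)\le4\delta^2\},\qquad M(x):=\operatorname{conv}S(x).$$
Both sets are compact and symmetric, and $\mathbb B_\delta\subseteq M(x)\subseteq\mathbb B_1$. The sets $M(x)$ will play the role of Macbeath regions.

**Lemma 3.2.** *For all $x,p\in\mathbb R^n$, the following hold.*

*(a) $\omega\big(x+\tfrac12M(x)\big)\le32\delta^2$.*

*(b) If $p\in x+\tfrac14M(x)$, then $M(x)\subseteq32M(p)$.*

*(c) If $p\in x+\tfrac1{128}M(x)$, then also $M(p)\subseteq32M(x)$.*

*Proof.* We use two identities. Summing over the four choices of signs gives
$$\sum_{s,s'\in\{-1,1\}}\rho(x+sv,x+s'v')=\rho(x+v,x-v)+\rho(x+v',x-v'), \tag{3.4}$$
because the mixed terms cancel. If $q=\sum_jt_ja_j$ is a convex combination, then
$$\sum_jt_j\rho(a_j,q)=\frac12\sum_{j,l}t_jt_l\,\rho(a_j,a_l),$$
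because both sides equal $\sum_jt_j\langle Ga_j,a_j-q\rangle$. Since $\rho\ge0$, the second identity has the following consequence. If $q$ is a convex combination of points of a set $W$, and $a\in W$ has weight at least $1/4$ in it, then
$$\rho(a,q)\le2\,\omega(W). \tag{3.5}$$

(a) Write $S=S(x)$ and $M=M(x)$. By (3.4), $\omega(x+S)\le8\delta^2$. Let $a\in x+S$ and $q=x+\frac12h$ with $h\in M$. Then
$$q=\tfrac14a+\tfrac14(2x-a)+\tfrac12(x+h),$$
where $2x-a\in x+S$ and $x+h\in\operatorname{conv}(x+S)$. By (3.5), $\rho(a,q)\le16\delta^2$. Hence $W:=(x+S)\cup\{q\}$ satisfies $\omega(W)\le16\delta^2$.

Now let $q'\in x+\frac12M$. Since $(q'-x)-\frac14(q-x)\in\frac58M\subseteq\frac34M$, we can write $q'=\frac14q+\frac34(x+h')$ with $h'\in M$. A second application of (3.5) gives $\rho(q,q')\le32\delta^2$.

(b) Let $v\in\frac14M(x)$. By (a), $\rho(p+v,p-v)\le32\delta^2$. Since $G$ is monotone, the function $t\mapsto\langle G(p+tv)-G(p-tv),v\rangle$ is nondecreasing. Therefore
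$$\rho(p+tv,p-tv)\le t\,\rho(p+v,p-v)\quad\text{for }0\le t\le1.$$
Taking $t=1/8$, we get $v/8\in S(p)$.

(c) By (b) and symmetry, $x-p\in\frac1{128}M(x)\subseteq\frac14M(p)$. Apply (b) with $x$ and $p$ interchanged. ∎

For an integer $L\ge1$, let $N_L(A)$ be the set of pairs $(w,u)$ with $\|u\|=1$ such that
$$G(x-u/L)=G(x)=G(x+u/L)=w\quad\text{for some }x\in\mathbb B_L. \tag{3.6}$$
These sets are compact. Since the fibres of $G$ are convex, the sets $N_L(A)$ increase with $L$ and their union is $N(A)$.

**Lemma 3.3.** *There is a constant $C=C(n,L)$ with the following property. For every $\delta\in(0,1]$, there are finitely many points $p_j$ and symmetric compact convex sets $K_j\supseteq\mathbb B_\delta$ such that $\sum_j\operatorname{vol}K_j\le C$ and every $(w,u)\in N_L(A)$ satisfies, for some $j$,*
$$u\in K_j,\qquad\|w-p_j\|\le6\delta,\qquad|\langle w-p_j,u\rangle|\le32L\delta^2. \tag{3.7}$$

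*Proof.* Put $c:=2^{-13}$. Choose a maximal family of points $a_j\in\mathbb B_L$ for which the sets $a_j+cM(a_j)$ are pairwise disjoint. These sets lie in $\mathbb B_{L+1}$ and contain balls of radius $c\delta$, so the family is finite. Define
$$p_j:=G(a_j),\qquad K_j:=2^{10}L\,M(a_j).$$
Disjointness gives $\sum_j\operatorname{vol}K_j\le(2^{23}L)^n\operatorname{vol}\mathbb B_{L+1}$.

Let $(w,u)$ and $x$ satisfy (3.6). By maximality, $x+cM(x)$ meets some $a_j+cM(a_j)$, say at $q$. Lemma 3.2(b) and (c) give
$$M(x)\subseteq32M(q)\subseteq2^{10}M(a_j).$$
Since $u/L\in S(x)$, it follows that $u\in K_j$. Moreover,
$$x-a_j\in c(2^{10}+1)M(a_j)\subseteq\tfrac12M(a_j),$$
so $\rho(x,a_j)\le32\delta^2$ by Lemma 3.2(a). Then (3.3) gives $\|w-p_j\|\le6\delta$. Finally,
$$0\le\rho(x\pm u/L,a_j)=\rho(x,a_j)\pm L^{-1}\langle w-p_j,u\rangle,$$
which proves the last inequality in (3.7). ∎

The first consequence is the Ewald–Larman–Rogers theorem for monotone mappings.

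**Theorem 3.1.** *For every monotone mapping $A$ on $\mathbb R^n$, the set $N(A)\subseteq\mathbb R^n\times\mathbb R^n$ has $\sigma$-finite $\mathcal H^{n-1}$ measure.*

*Proof.* We may assume that $A$ is maximal. Fix $L$ and apply Lemma 3.3. For each $j$, choose a maximal $\delta$-separated set $U_j$ of unit vectors in $K_j$. Consider the tubes
$$\{tu:\tfrac12\le t\le1\}+\mathbb B_{\delta/5},\qquad u\in U_j.$$
They are disjoint, because $\|tu-t'u'\|^2=(t-t')^2+tt'\|u-u'\|^2\ge\delta^2/4$ for distinct $u,u'\in U_j$. They lie in $2K_j$, and each has volume at least $c_n\delta^{n-1}$, where $c_n>0$ depends only on $n$. Hence $\sum_j\#U_j\le C'\delta^{1-n}$ with $C'$ independent of $\delta$.

By (3.7), the balls of radius $7\delta$ centered at the points $(p_j,u)$, $u\in U_j$, cover $N_L(A)$. Letting $\delta\to0$ gives $\mathcal H^{n-1}(N_L(A))<\infty$. ∎

The second consequence uses the quadratic estimate in (3.7).

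**Theorem 3.2.** *The set $E$ is a countable union of compact sets of finite $\mathcal H^{n-1/3}$ measure. In particular, it has Hausdorff dimension at most $n-1/3$, it has Lebesgue measure zero, and it is of the first category.*

*Proof.* The boundary of a closed convex set is a countable union of compact sets of finite $\mathcal H^{n-1}$ measure, so it suffices to treat $E_0$. Let $E_L$ be the set of points
$$y=w-ru=w'-ru'$$
with $(w,u),(w',u')\in\bigcup_iN_L(A_i)$, $1/L\le r\le L$ and $\|u-u'\|\ge1/L$. Each $E_L$ is compact, and $E_0=\bigcup_{L\ge1}E_L$.

Fix $L$ and let $0<\delta\le1/(24L^2)$. Below, $C$ denotes constants independent of $\delta$. Apply Lemma 3.3 to each branch and merge the resulting families $(p_j,K_j)$. Put
$$Y_j:=p_j+(L+6)K_j.$$

Let $y\in E_L$, and let $j$ and $l$ be indices given by (3.7) for $(w,u)$ and $(w',u')$. Then $y\in Y_j\cap Y_l$. Also,
$$\|y-p_j\|^2=r^2-2r\langle w-p_j,u\rangle+\|w-p_j\|^2$$
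differs from $r^2$ by at most $C\delta^2$, and so does $\|y-p_l\|^2$. Furthermore,
$$\|p_j-p_l\|\ge r\|u-u'\|-12\delta\ge\frac1{2L^2}.$$
The function $z\mapsto\|z-p_j\|^2-\|z-p_l\|^2$ is affine with gradient $2(p_l-p_j)$. Hence $y$ lies within $C\delta^2$ of the hyperplane bisecting $p_j$ and $p_l$.

Divide $\mathbb R^n$ into cubes $Q$ of side $\delta$, and let $\nu(Q)$ be the number of indices $j$ for which $Y_j$ meets $Q$. Every cube that meets $Y_j$ lies in $p_j+(L+6+\sqrt n)K_j$. Therefore
$$\sum_Q\nu(Q)\le C\delta^{-n}. \tag{3.8}$$

By (3.8), at most $C\delta^{-(n-1/3)}$ cubes have $\nu(Q)>\delta^{-1/3}$. In any other cube, $E_L\cap Q$ lies within $C\delta^2$ of a union of at most $\nu(Q)^2$ hyperplanes. It can thus be covered by $C\nu(Q)^2\delta^{1-n}$ balls of radius $\delta^2$. By (3.8), the total number of these balls is at most
$$C\,\delta^{-1/3}\,\delta^{-n}\,\delta^{1-n}=C(\delta^2)^{-(n-1/3)}.$$

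The cubes of the first kind and these balls together cover $E_L$. The sum of their diameters raised to the power $n-1/3$ is at most $C$. Letting $\delta\to0$ gives $\mathcal H^{n-1/3}(E_L)<\infty$. ∎

We now return to the algorithm. The next lemma holds however the branches are chosen.

**Lemma 3.4.** *Let $y_0\in D\setminus E$ and $\lambda>0$. There are $b,R>0$ such that, for every $y\in\mathbb B_b(y_0)$ and every $\eta\ge1$, each sequence generated by Algorithm 3.1 satisfies*
$$\|x_{k+1}\|^2\le\max\{R^2,\|x_k\|^2-1\}.$$
*In particular, $x_k\in\mathbb B_R$ for all $k\ge\|x_0\|^2$.*

*Proof.* By Proposition 2.1(c), $y_0$ is interior to the range of every branch. Hence there are $b,\beta>0$ such that
$$\emptyset\ne A_i^{-1}(p)\subseteq\mathbb B_\beta\quad\text{for all }i\text{ and all }p\in\mathbb B_{2b}(y_0). \tag{3.9}$$
Put $R:=\beta+(\beta^2+1)\lambda/(2b)$, and suppose that $z:=x_{k+1}$ has norm at least $R$. Take $p:=y+bz/\|z\|$ and $z'\in A_{i_k}^{-1}(p)$. From $\langle w_k-p,z-z'\rangle\ge0$ we obtain
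$$\langle w_k-y,z\rangle\ge b\|z\|-\beta(r_k+b).$$
Since $x_k=z+(w_k-y)/\lambda_k$, it follows that
$$
\begin{aligned}
\lambda_k(\|x_k\|^2-\|z\|^2)&=2\langle w_k-y,z\rangle+r_k^2/\lambda_k\\
&\ge2b(\|z\|-\beta)-2\beta r_k+r_k^2/\lambda\\
&\ge2b(\|z\|-\beta)-\beta^2\lambda\ \ge\ \lambda.
\end{aligned}
$$
As $\lambda_k\le\lambda$, this gives $\|z\|^2\le\|x_k\|^2-1$. ∎

**Lemma 3.5.** *Let $y_0\notin E_0$ and $\lambda,R,\tau>0$. There are $\eta>1$, $\sigma>0$ and an integer $\ell$ such that, for every $y\in\mathbb B_\sigma(y_0)$, each sequence generated by Algorithm 3.1 that stays in $\mathbb B_R$ has $r_k<\tau$ for some $k\le\ell$.*

*Proof.* Suppose not. Then for each $j\ge1$ there is a sequence in $\mathbb B_R$, generated with $\eta=1+1/j$ and a parameter in $\mathbb B_{1/j}(y_0)$, such that $r_k\ge\tau$ for all $k\le j$. Since $r_k=\lambda_k\|v_k\|\le2R\lambda_k$, the corresponding $\lambda_k$ lie in $[\tau/(2R),\lambda]$.

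By a diagonal argument we may assume that, for each $k$, the triple $(x_k,\lambda_k,i_k)$ converges as $j\to\infty$. The steps (3.1) are continuous, so the limit is a sequence generated with $\eta=1$ and $y=y_0$. We keep the same notation for it. For all $k$ it satisfies
$$x_k\in\mathbb B_R,\qquad r_k\ge\tau,\qquad\tau/(2R)\le\lambda_k\le\lambda.$$
By (3.2), $r_k$ decreases to some $r\ge\tau$, and $\|w_k-w_k^+\|\to0$.

Let $w$ be a cluster point of the bounded sequence $\{w_k\}$. Then $\|w-y_0\|=r$. Along a subsequence we have $w_k\to w$, $i_k=i$, $x_{k+1}\to z$ and $\lambda_{k+1}\to\mu>0$. Along it, $w_k^+\to w$ and $v_k^+\to(y_0-w)/\mu$. Since $\operatorname{gph}A_i$ is closed, the convex set $A_i^{-1}(w)$ contains both $z$ and $z+(y_0-w)/\mu$. Thus $w$ is a flat value for $y_0$.

Because $y_0\notin E_0$, there is at most one flat value at distance $r$ from $y_0$. Hence the whole sequence $\{w_k\}$ converges to $w$. For large $k$ we then have
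$$\langle x_{k+1}-x_k,\,y_0-w\rangle=\lambda_k^{-1}\langle y_0-w_k,\,y_0-w\rangle\ge\frac{r^2}{2\lambda}.$$
This contradicts the boundedness of $\{x_k\}$. ∎

We can now prove the main result.

**Theorem 3.3.** *Let $y\in D\setminus E$ and $\lambda>0$. There is $\eta_0>1$ such that, for every $\eta\in[1,\eta_0]$, every $\{\lambda_k\}\subseteq(0,\lambda]$ and every $x_0\in\mathbb R^n$, each sequence generated by Algorithm 3.1 converges to a solution of (1.1).*

*Proof.* We assume throughout that $\eta\le2$. The first part of the proof is a local argument of the kind used by Tam (2018).

Let $Z:=T^{-1}(y)$ and $\bar x\in Z$. If $y\in A_i(\bar x)$ and $v$ is the step of branch $i$ at $x$, then monotonicity gives $\langle v,x+v-\bar x\rangle\le0$. Equivalently,
$$\|x+v-\bar x\|^2+\|v\|^2\le\|x-\bar x\|^2. \tag{3.10}$$
Suppose that $\|x_k-\bar x\|<\varepsilon$. By (3.10), some available step has length less than $\varepsilon$, so $\|v_k\|<2\varepsilon$. Hence
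$$\|x_{k+1}-\bar x\|<3\varepsilon,\qquad\|w_k-y\|<2\lambda\varepsilon.$$
The finitely many graphs are closed. For sufficiently small $\varepsilon=\varepsilon(\bar x)$, these inequalities therefore force $y\in A_{i_k}(\bar x)$, and (3.10) applies to the chosen step. By induction, once a sequence enters the open ball of radius $\varepsilon(\bar x)$ about $\bar x$, its distance to $\bar x$ is nonincreasing and $\sum_k\|v_k\|^2<\infty$.

Let $U$ be the union of these open balls over $\bar x\in Z$. A sequence that enters $U$ is bounded and satisfies $w_k\to y$, so it has a cluster point $x^*\in Z$. It then enters the ball associated with $x^*$, and consequently converges to $x^*$.

It remains to show that every sequence enters $U$. Take $R$ from Lemma 3.4 with $y_0=y$. The compact set $(\mathbb B_R\setminus U)\times\{y\}$ does not meet $\operatorname{gph}T$. Hence there is $\tau>0$ such that
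$$z\in\mathbb B_R,\quad w\in T(z),\quad\|w-y\|<\tau\quad\Longrightarrow\quad z\in U.$$
Lemma 3.5 holds for these $\lambda,R,\tau$ with some $\eta_0\in(1,2]$. Every sequence generated with $\eta\le\eta_0$ has a tail in $\mathbb B_R$. This tail contains an index $k$ with $r_k<\tau$, and then $x_{k+1}\in U$. ∎

The ranges of the branches were used only to obtain $R$. Taking instead any ball that contains the sequence gives the following.

**Corollary 3.1.** *If $y\notin E_0$ and $\eta=1$, then every bounded sequence generated by Algorithm 3.1 converges to a solution of (1.1).*

Under metric regularity, the global convergence is stable with respect to the parameter.

**Theorem 3.4.** *Let $y_0\in D\setminus E$ and $\lambda>0$. Suppose that $T$ is metrically regular at $(\bar x,y_0)$ for every $\bar x\in T^{-1}(y_0)$. Then there are $\eta_0>1$, $\sigma>0$ and $\theta\in(0,1)$ with the following property. For every $y\in\mathbb B_\sigma(y_0)$, $\eta\in[1,\eta_0]$, $\{\lambda_k\}\subseteq(0,\lambda]$ and $x_0\in\mathbb R^n$, each sequence generated by Algorithm 3.1 converges to some $x^*\in T^{-1}(y)$, and*
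$$\|x_k-x^*\|\le C\theta^k\quad\text{for all }k.$$
*The constant $C$ depends only on $T$, $y_0$, $\lambda$ and an upper bound for $\|x_0\|$.*

*Proof.* We first show that the branches have Lipschitz inverses near $y_0$. By (3.9) and closedness of the graph, $T^{-1}(y_0)$ is compact, and each of its neighbourhoods contains $T^{-1}(w)$ for all $w$ near $y_0$. Cover $T^{-1}(y_0)$ by the interiors of finitely many balls from Definition 2.1. After decreasing the constant $b$ of Lemma 3.4, we obtain $\kappa>0$ such that
$$d(z,T^{-1}(w'))\le\kappa\|w-w'\|\quad\text{for }w,w'\in\mathbb B_b(y_0),\ z\in T^{-1}(w). \tag{3.11}$$

By Theorem 3.1, all the sets $A_i^{-1}(w')$ are singletons for almost every $w'\in\mathbb B_b(y_0)$. Letting such points $w'$ tend to $w$ in (3.11), we see that $T^{-1}(w)$ is covered by $m$ balls of arbitrarily small radius. So it is finite, and each convex set $A_i^{-1}(w)$ is a singleton $\{s_i(w)\}$. The map $s_i$ is bounded and has closed graph, so it is continuous on $\mathbb B_b(y_0)$.

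For $w$ close to a fixed $w'$, the point of the finite set $T^{-1}(w')$ nearest to $s_i(w)$ is $s_i(w')$. By (3.11), the pointwise Lipschitz constant of $s_i$ is therefore at most $\kappa$ everywhere. Since the ball is convex, $s_i$ is $\kappa$-Lipschitz on it.

We next use the rate estimate of Rockafellar (1976). Suppose that $\|y-y_0\|\le b/2$ and $r_k<b/2$. By (3.2), both $w_k$ and $w_k^+$ lie in $\mathbb B_b(y_0)$. Hence
$$\|v_k^+\|=\|s_{i_k}(w_k^+)-s_{i_k}(w_k)\|\le\kappa\|w_k^+-w_k\|,$$
and so $r_k^+\le\kappa\lambda\|w_k^+-w_k\|$. Together with (3.2), this gives
$$r_{k+1}\le\frac{\eta\kappa\lambda}{\sqrt{1+\kappa^2\lambda^2}}\,r_k,\qquad\|v_{k+1}\|\le\eta\kappa r_k. \tag{3.12}$$

Apply Lemma 3.5 with $R$ from Lemma 3.4 and $\tau=b/2$, obtaining $\eta_0$, $\sigma$ and $\ell$. Decrease $\eta_0>1$ and $\sigma>0$ so that
$$\sigma\le b/2,\qquad\theta:=\frac{\eta_0\kappa\lambda}{\sqrt{1+\kappa^2\lambda^2}}<1.$$
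Every sequence under consideration has $r_{k_0}<b/2$ for some $k_0\le\|x_0\|^2+\ell+1$. By induction, (3.12) holds for all $k\ge k_0$. Thus
$$r_k\le\tfrac b2\,\theta^{k-k_0},\qquad\|v_{k+1}\|\le\tfrac b2\,\eta_0\kappa\,\theta^{k-k_0}\qquad(k\ge k_0).$$
The sequence converges, and its limit solves (1.1) because $w_k\to y$. All iterates have norm at most $\max\{R,\|x_0\|\}$, so the asserted estimate follows. ∎

**Remark 3.1.** If every branch is strictly monotone, then $E_0=\emptyset$. In particular, $D=\mathbb R$ and $E=\emptyset$ in the example of Rashid (2018). If $n=1$, then $E$ is always countable, by Theorem 3.1.

## 4. Numerical examples

In all three examples, $\lambda_k=1$ for every $k$. The first shows that the exceptional set can have dimension $n-1$, and that $\eta_0$ must depend on $y$.

**Example 4.1.** Write $x=(s,\xi)\in\mathbb R\times\mathbb R^{n-1}$, and let $A_\pm$ be the subdifferential of $|s\mp3|+\frac12\|\xi\|^2$. Let $y=(t,\zeta)$ with $|t|<1$. Then $T=A_+\cup A_-$ is metrically regular at both solutions. Nevertheless, Algorithm 3.1 generates a divergent sequence whenever
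$$|t|\le\frac{\eta-1}{\eta+1}. \tag{4.1}$$

*Solution.* For $|t|<1$ we have $T^{-1}(t,\zeta)=\{(3,\zeta),(-3,\zeta)\}$, which gives metric regularity. At a point $(s,\zeta)$ with $|s|\le1$, the two steps are $(1+t,0)$ and $(-1+t,0)$. Under (4.1), both are admissible. Take the first if $s+t\le0$ and the second otherwise. The first coordinate stays in $[-1,1]$, and every step has length at least $1-|t|$.

Thus convergence fails on the hyperplane $t=0$ even for $\eta=1$. For any fixed $\eta>1$, it fails on a set of parameters with nonempty interior. Table 1 lists exact iterates.

**Table 1. Sequences for Example 4.1 with $n=1$ and $\eta=1$**

| $y$ | $x_0$ | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ |
|---|---|---|---|---|---|---|
| $-0.1$ | $0$ | $0.9$ | $1.8$ | $2.7$ | $3$ | $3$ |
| $0$ | $0$ | $1$ | $0$ | $1$ | $0$ | $1$ |
| $0.1$ | $0$ | $-0.9$ | $-1.8$ | $-2.7$ | $-3$ | $-3$ |

The cycle in Table 1 could be avoided by keeping the current branch in case of a tie. The next example shows that no rule for breaking ties removes the exceptional set.

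**Example 4.2.** On $\mathbb R^2$, let $f(s,t)=\sqrt{s^2+4t^2}$, $a=(3,0)$ and $A_\pm(x)=\partial f(x\mp a)$. Let $y=0$ and $\eta=1$. Then every sequence that starts in
$$\Omega:=\{(s,t):|s|\le1,\ t\ne0\}$$
stays in $\Omega$ and diverges.

*Solution.* The function $f$ is the support function of the ellipse $K=\{(p,q):p^2+q^2/4\le1\}$. By Moreau's decomposition, the two steps at $x$ are $-P_K(x\mp a)$, where $P_K$ is the projection onto $K$. For $|d|\ge2$ and $t\ne0$,
$$P_K(d,t)=(p,q)=\Big(\frac d{1+\mu},\frac{4t}{4+\mu}\Big),$$
where $\mu>0$ is determined by $p^2+q^2/4=1$. For fixed $t$, the number $\mu$ increases strictly with $|d|$. Hence $\|P_K(d,t)\|^2=1+\frac34q^2$ decreases strictly with $|d|$.

At a point of $\Omega$, the shortest step therefore belongs to the branch whose solution, $a$ or $-a$, is farther away. If $s>0$, the first coordinate decreases by a number in $(0,1)$. If $s<0$, it increases by such a number. If $s=0$, either step keeps it in $(-1,1)$. The second coordinate becomes $t\mu/(4+\mu)\ne0$. So the sequence stays in $\Omega$, and all its steps have length greater than $1$.

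By Theorems 3.2 and 3.3, the same algorithm converges from every starting point for almost every $y\in K$.

The last example shows that it is not enough for $y$ to lie in the range of one branch.

**Example 4.3.** Let $T(x)=\{x,0\}$ on $\mathbb R$, and let $y>0$, $\eta=1$ and $x_0>3y$. Then $x_k\to\infty$, although $x=y$ solves (1.1).

*Solution.* The steps at $x$ are $(y-x)/2$ and $y$. The second is shorter when $x>3y$, so $x_k=x_0+ky$.

## 5. Concluding remarks

For a finite union of maximal monotone mappings on $\mathbb R^n$, the Gauss-type proximal point method converges globally for almost every parameter in the common range of the branches, provided that the proximal parameters are bounded above and $\eta$ is sufficiently close to $1$. The exceptional set does not depend on the starting point, the proximal parameters or the way ties are broken. Metric regularity at the solutions adds a linear rate and uniformity in the parameter.

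Three points remain open. The largest possible dimension of $E$ lies between $n-1$ and $n-1/3$, and we have not determined it for $n\ge2$. The constant $\eta_0$ comes from a compactness argument and is not explicit. Finally, Lemma 3.3 counts volumes, so our proof does not extend to infinite-dimensional spaces.
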